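# LEAST FAVORABLE DESIGNS FOR SUMS OVER ORTHANTS AND THE EXACT WORST CASE OF THE ONE-SIDED BIVARIATE KOLMOGOROV–SMIRNOV STATISTIC

Claude

*Autonomous unpublished manuscript*

Exchangeable errors are attached to $n$ points and summed over lower orthants. In the plane, the probability that these sums cross a one-sided boundary, depending on the number of summands, is shown to be largest when the points form an antichain. It follows that the countermonotone distribution is exactly least favorable for the one-sided bivariate Kolmogorov–Smirnov statistics at every sample size, and for one-sided bands that hold at all sample sizes at once. In $\beta$ dimensions the least favorable design and distribution are found for the orthants that omit less than a fraction $1/\beta$ of the mass. Without such a restriction, no three-dimensional design of 14 or more points is least favorable for all boundaries and error laws.

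*AMS subject classifications.* Primary 60E15; secondary 62G15, 62G30.

*Key words and phrases.* Least favorable design, multivariate empirical distribution function, stochastic ordering, integral regression function.

**1. Introduction.** A design is a list $t=(t_1,\dots,t_n)$ of points of $R^\beta$, and a random error $X_k$ is attached to $t_k$. Write $\ll$ for the coordinatewise order and $\mathscr W$ for the class of orthants $\{s:s\ll w\}$. For $W\in\mathscr W$, let $\nu_n(W)$ be the number of design points in $W$ and $S_n(W)$ the sum of their errors. Put $S_n(\mathscr W)=\max_W S_n(W)$.

This maximum governs the error of Brunk's (1970) estimator of an integral regression function. Smythe (1980) proved a strong law for it. Wright (1981), extending work of Makowski (1973) on the line, proved a law of the iterated logarithm. Neither theorem places a condition on the design. The distribution of $S_n(\mathscr W)$ does depend on the design, however. We ask which design is the worst, since the answer gives the best possible design-free probability bounds.

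The same question arises for the empirical distribution function $F_n$ of a sample from $F$. For $\beta\ge2$, the laws of $D_n^+=\sup(F_n-F)$ and $D_n^-=\sup(F-F_n)$ vary with $F$ even among continuous distributions. Kiefer (1961) and Talagrand (1994a), among others, gave exponential upper bounds. Tail asymptotics for the Gaussian limit are studied by Adler and Brown (1986) and by Bai and Kalaj (2018).

The closest earlier result is also due to Adler and Brown. Using Slepian's inequality, they showed that in the plane the supremum of the *limiting Gaussian field* is stochastically largest when $F$ is uniform on the antidiagonal of the unit square. As far as I know, no exact worst case was available for finite samples or for non-Gaussian errors.

We prove that in the plane an antichain is least favorable for every $n$, every exchangeable error law and every one-sided boundary of the kind defined below. More precisely, removing comparable pairs, with the order of one coordinate held fixed, can only raise the crossing probability (Theorem 1). The theorem of Adler and Brown therefore holds at every sample size, and it holds sequentially (Theorem 5).

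In every dimension we find the least favorable design for the orthants that omit at most $n/\beta$ points (Theorem 2). For independent, identically distributed errors, this identifies the exact worst case for sums over complements of orthants: it is a sum of $\beta$ independent random walks (Theorem 3). Some restriction is unavoidable, because the analogue of Theorem 1 is false in three dimensions (Theorem 4).

The basic step is an interchange of two indices. It is a form of the shifting operation of Erdős, Ko and Rado (1961), and we analyze it with the correlation inequality of Harris (1960) and Kleitman (1966). The ordering of designs in Theorem 1 is of the kind used for rank correlations by Yanagimoto and Okamoto (1969).

**2. Least favorable designs.** For the sequential application we allow vector errors $X_k=(X_{k1},\dots,X_{kJ})$ and assume:

(E) The $J$ sequences $(X_{1j},\dots,X_{nj})$, $1\le j\le J$, are independent of one another, and each is exchangeable.

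No moments are required. A *boundary* is a family of Borel sets $\Gamma(m)\subset R^J$, $0\le m\le n$, that are increasing: if $x\in\Gamma(m)$ and $x\ll y$, then $y\in\Gamma(m)$. The main case is $J=1$ with $\Gamma(m)=(c(m),\infty)$. Empty sets are allowed. The crossing probability is

$$\Pi(t)=P[S_n(W)\in\Gamma(\nu_n(W))\text{ for some }W\in\mathscr W].$$

Lower boundaries are covered by changing the signs of the errors. In Theorem 1 the boundary may have the more general form $\Gamma(r,m)$, where $r$ counts the design points whose first coordinate is at most that of the vertex of $W$.

A design is *untied* if its points have distinct values in each coordinate. It is an *antichain* if no two of its points are comparable.

THEOREM 1. *Let $\beta=2$ and assume* (E).

(i) *Let $t$ and $t'$ be untied designs whose first coordinates are in the same order. If every pair of indices comparable in $t'$ is comparable in $t$, then $\Pi(t)\le\Pi(t')$.*

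(ii) *For every design,*

$$\Pi(t)\le P[X_{i+1}+\dots+X_r\in\Gamma(r,r-i)\text{ for some }0\le i\le r\le n],\tag{1}$$

*with equality for an antichain.*

For $\beta K\le n$, the *axial design* $t^*$ has $K$ distinct points on each positive coordinate half-axis. Its other points are at the origin.

THEOREM 2. *Let $\beta\ge2$ and $1\le K\le n/\beta$, and assume* (E). *If $\Gamma(m)$ is empty for $m<n-K$, then $\Pi(t)\le\Pi(t^*)$ for every design $t$.*

Call $\{k:t_k\in W\}$ the *trace* of $W$. An untied design defines $\beta$ linear orders of the indices, and its traces are the intersections of initial segments of these orders. Breaking ties preserves every trace and, in the plane, the value of $r$ that goes with it. So it cannot decrease $\Pi$. By (E), relabeling the points does not change $\Pi$. Both theorems now rest on one comparison.

LEMMA. *Assume* (E). *Let $t$ be untied, and let $a\ne b$ be adjacent in the $i$th order, with $t_a\ll t_b$. Let $t'$ be obtained by interchanging the $i$th coordinates of $t_a$ and $t_b$. Then $\Pi(t)\le\Pi(t')$. If $\beta=i=2$, the boundary may depend on $r$.*

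PROOF. Write each trace as $A\cap B$, where $B$ is an initial segment of the $i$th order and $A$ is an intersection of initial segments of the other orders. Since $t_a\ll t_b$,

$$b\in A\quad\text{implies}\quad a\in A.\tag{2}$$

The condition for a crossing depends only on the pair $(A,A\cap B)$. This includes the planar case, where $r=|A|$.

Let $B_0$ be the set of indices preceding $a$ in the $i$th order. The two designs have the same initial segments, except that $B_0\cup\{a\}$ is replaced by $B_0\cup\{b\}$. Let $\mathcal G$ be the family of pairs arising from the common segments. By (2), no trace in $\mathcal G$ contains $b$ without $a$. If $b\notin A$, then

$$A\cap(B_0\cup\{a\})=A\cap(B_0\cup\{a,b\}),\qquad A\cap(B_0\cup\{b\})=A\cap B_0,$$

so the exceptional segments add nothing to $\mathcal G$. If $b\in A$, they contribute the trace

$$(A\cap B_0)\cup\{a\}\ \text{ for }t,\qquad (A\cap B_0)\cup\{b\}\ \text{ for }t'.\tag{3}$$

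For $\omega\in\{0,1\}^J$, form an array $X^\omega$ as follows. In the $j$th sequence, give $a$ the larger of $X_{aj}$ and $X_{bj}$ if $\omega_j=1$, and the smaller if $\omega_j=0$. Give $b$ the other value. If $\omega$ is uniform and independent of $X$, then (E) shows that $X^\omega$ has the law of $X$. It therefore suffices to compare the two designs with $X$ fixed and $\omega$ random.

A sum over a trace containing both or neither of $a,b$ does not depend on $\omega$. If such a sum from $\mathcal G$ crosses the boundary, both designs have a crossing for every $\omega$. Suppose that none does.

Let $\mathcal A$ be the set of $\omega$ for which the remaining traces in $\mathcal G$ give no crossing. Let $\mathcal B$ be the set of $\omega$ for which the traces listed for $t$ in (3) give none. All these traces contain $a$ but not $b$, so $\mathcal A$ and $\mathcal B$ are decreasing subsets of $\{0,1\}^J$. The set $\mathcal B'=\{\omega:1-\omega\in\mathcal B\}$ is increasing.

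There is no crossing for $t$ exactly on $\mathcal A\cap\mathcal B$, and none for $t'$ exactly on $\mathcal A\cap\mathcal B'$. By the Harris–Kleitman inequality, two decreasing subsets of $\{0,1\}^J$ are nonnegatively correlated. Applying it to $\mathcal B$ and to the complement of $\mathcal B'$ gives

$$P(\mathcal A\cap\mathcal B)\ge P(\mathcal A)P(\mathcal B)=P(\mathcal A)P(\mathcal B')\ge P(\mathcal A\cap\mathcal B').\qquad\square$$

PROOF (THEOREM 1). For (i), suppose that the second orders of $t$ and $t'$ differ. Then some $a$ immediately precedes some $b$ in the second order of $t$, while $b$ precedes $a$ in that of $t'$. If $b$ preceded $a$ in the first order, the pair would be comparable in $t'$ but not in $t$. Hence $t_a\ll t_b$, and the lemma applies.

The interchange preserves the hypothesis of (i), because the only pair affected is incomparable in $t'$. It also reduces by one the number of pairs on which the two second orders disagree. Repeating it proves (i).

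For (ii), break ties and label the points by their first order. Apply (i) with $t'_k=(k,-k)$. For a given $r$, the traces of $t'$ are the sets $\{i+1,\dots,r\}$ with $0\le i\le r$, which gives (1). Every planar antichain has the orders of $t'$ after relabeling. $\square$

PROOF (THEOREM 2). Break ties. The complement of a trace is a union of final segments of the $\beta$ orders, and only unions of size at most $K$ matter. Thus $\Pi$ depends on the design only through the ordered lists $L_1,\dots,L_\beta$ of the $K$ highest indices in each order. If these lists are disjoint, then $\Pi(t)=\Pi(t^*)$.

Otherwise, let $d$ belong to $L_i$ and to another list. The union of the lists has fewer than $\beta K\le n$ elements, so some index $a$ is in none of them. Move $a$ to the bottom of every order. This changes no list.

Now raise $a$ to the top of the $i$th order by adjacent interchanges. Each index it passes lies above it in every order just before the interchange. By the lemma, $\Pi$ does not decrease. The effect on the lists is to put $a$ at the top of $L_i$ and to expel the lowest member of $L_i$.

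This operation never reduces the size of the union of the lists, and it increases that size when $d$ is expelled. It can be repeated as long as $d$ remains in $L_i$, and $d$ moves down one place each time. So the union can be enlarged until the lists are disjoint. $\square$

Put $\bar S_n(W)=\sum_{k\le n}X_k-S_n(W)$ and $\bar\nu_n(W)=n-\nu_n(W)$. For these complementary sums, the restriction on size can be removed.

THEOREM 3. *Let the errors be real, independent and identically distributed. Let $T^{(1)},\dots,T^{(\beta)}$ be independent random walks, started at zero, whose steps have the error law. For every function $c$ on the nonnegative integers,*

$$\sup_{n,\,t}P[\bar S_n(W)>c(\bar\nu_n(W))\text{ for some }W]
=P\Big[\sum_{i=1}^\beta T^{(i)}_{k_i}>c\Big(\sum_{i=1}^\beta k_i\Big)\text{ for some }k_1,\dots,k_\beta\ge0\Big].\tag{4}$$

PROOF. The case $\beta=1$ is immediate, so let $\beta\ge2$. The axial design with $n=\beta K$ realizes all the sums on the right with $\max_i k_i\le K$. Letting $K\to\infty$ shows that the left side is at least the right side.

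Conversely, take a design of $n$ points. Add $(\beta-1)n$ points at a location $w_0$ strictly below all the old points in every coordinate, and give them new independent errors. If a vertex $w$ is replaced by the coordinatewise maximum of $w$ and $w_0$, the orthant keeps the same old points and contains all the new ones. Thus every old complement is a complement in the enlarged design, of size at most $n$.

Condition on the total $s$ of all $\beta n$ errors. The variables $-X_k$ are then exchangeable, and $\bar S(W)>c(\bar\nu(W))$ is equivalent to $-S(W)>c(\bar\nu(W))-s$. Apply Theorem 2 with $K=n$, and integrate over $s$. The resulting bound is the right side of (4) restricted to $\sum_i k_i\le n$. $\square$

COROLLARY. *Let the errors be real, independent and identically distributed, and let the design be arbitrary.*

(i) *If $Ee^{X_1}\le1$, then for $x\ge0$,*

$$P[\max_W\bar S_n(W)>x]\le e^{-x}\sum_{j=0}^{\beta-1}\frac{x^j}{j!}.$$

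*No smaller function of $x$ and $\beta$ has this property.*

(ii) *If $EX_1=0$ and $EX_1^2=\sigma^2<\infty$, then $ES_n(\mathscr W)\le\sigma(2\beta n)^{1/2}$.*

PROOF. Take $c$ constant in (4). Then $\max_W\bar S_n(W)$ is stochastically at most the sum of $\beta$ independent copies of $M=\sup_kT_k$, and this bound is best possible for each error law.

In (i), $e^{T_k}$ is a supermartingale, so $P[M>x]\le e^{-x}$. This gives the inequality. For normal steps with mean $-\delta/2$ and variance $\delta\to0$, the law of $M$ tends to that of $\sup_u(B_u-u/2)$, where $B$ is Brownian motion. This limit is standard exponential, which gives the sharpness.

For (ii), use the errors $-X_k-\lambda$ with $\lambda>0$. Kingman (1962) showed that a walk with step mean $-\lambda$ and step variance $\sigma^2$ satisfies $EM\le\sigma^2/(2\lambda)$. Since

$$S_n(W)\le\sum_{k\le n}X_k+\lambda n+\big(-\bar S_n(W)-\lambda\bar\nu_n(W)\big),$$

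we get $ES_n(\mathscr W)\le\lambda n+\beta\sigma^2/(2\lambda)$. Minimize over $\lambda$. $\square$

We next show that the planar result does not extend as it stands to three dimensions.

THEOREM 4. *Let $\beta=3$ and $n\ge14$. For every design $t$ there are independent, identically distributed real errors taking at most three values, a boundary, and a design $t'$ of $n$ points such that $\Pi(t')>\Pi(t)$.*

PROOF. Let $G(t)$ be the graph on the indices whose edges are the traces with two elements. Schnyder (1989) proved that a graph is planar if and only if its vertices admit three linear orders with these properties:

- No two vertices are ordered alike by all three.
- For each edge $xy$ and each other vertex $z$, one of the orders puts $z$ above both $x$ and $y$.

In an untied design, the minimal points therefore induce a planar subgraph of $G(t)$. Any other point has degree at most one, since a trace containing it contains every point below it. Thus $G(t)$ is planar. The same holds for tied designs, because breaking ties only adds edges. By the converse half of Schnyder's theorem, every planar triangulation on $n$ vertices is $G(t')$ for some $t'$.

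Suppose that $t$ violates the theorem. Let $G(t)$ have $e$ edges, $\tau$ triangles and degrees $d_v$. We use boundaries with $\Gamma(m)$ empty for $m\ne2$.

First let the errors be Bernoulli with parameter $p$, and let $\Gamma(2)=(1,\infty)$. Then

$$1-\Pi(t)=\sum_k i_k\,p^k(1-p)^{n-k},$$

where $i_k$ counts the independent vertex sets of size $k$. Here

$$i_2=\binom n2-e,\qquad i_3=\binom n3-e(n-2)+\Theta,\qquad \Theta=\sum_v\binom{d_v}2-\tau.$$

Letting $p\to0$ shows that $e=3n-6$, so $G(t)$ is a triangulation. It also shows that $G(t)$ minimizes $\Theta$ among triangulations.

Consider the graph that joins $j$ and $k$ when $1\le|j-k|\le3$. It is a triangulation, built by inserting each vertex into the face formed by the preceding three. It has $\sum_v\binom{d_v}2=15n-52$ and $3n-8$ triangles. Hence $G(t)$ satisfies

$$\Theta\le12n-44.\tag{5}$$

Next let the errors equal $-2,0,1$ with probabilities $\frac12,\frac12-\varepsilon,\varepsilon$, and let $\Gamma(2)=(0,\infty)$. Then

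$$\Pi(t)=\varepsilon\sum_v(1-2^{-d_v})+O(\varepsilon^2),$$

so $G(t)$ also minimizes $\sum_v2^{-d_v}$ among triangulations. For $n\ge14$ there is a triangulation with twelve vertices of degree 5 and all others of degree 6 (Grünbaum and Motzkin, 1963, in dual form). The sum of the degrees is fixed, so strict convexity forces $G(t)$ to have these degrees.

We claim that every triangle of such a graph is a face. For a triangle and one of its two sides that contains vertices, let $a_1,a_2,a_3\ge1$ count the edges from its corners into that side. A triangle that is not a face has vertices on both sides. Since the degrees are at most 6, one of these sides has $a_1+a_2+a_3\le6$. Among all nonempty sides satisfying this inequality, choose one with the fewest vertices.

- Suppose that some $a_i$, say $a_1$, equals 1. The inner neighbor $w$ of that corner forms a triangle with the other two corners. Its counts are $d_w-3$, $a_2-1$ and $a_3-1$.
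- Otherwise all $a_i$ equal 2. The inner neighbors of the corners then form a triangle, and each of its vertices $w$ has count $d_w-4$.

In both cases we have found a smaller nonempty side whose counts total at most 6. This contradiction proves the claim.

Hence $\tau=2n-4$ and $\Theta=(15n-60)-(2n-4)=13n-56$. This contradicts (5). $\square$

Theorem 1 also requires the boundary to be one-sided. With standard normal errors, $n^{-1/2}\max_W|S_n(W)|$ converges in law to the range of Brownian motion for antichains. For square grids it converges to the uniform norm of the Brownian sheet. The probabilities that these limits are at most $\varepsilon$ have logarithms of order $-\varepsilon^{-2}$ and $-\varepsilon^{-2}\log^3(1/\varepsilon)$, respectively (Talagrand, 1994b). So for a narrow two-sided band the grid is worse than the antichain. Valid two-sided bounds still follow by adding the two one-sided bounds.

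**3. Empirical distribution functions.** Let $Z_1,Z_2,\dots$ be independent with an arbitrary distribution function $F$ on $R^\beta$. Let $F_n$ be the empirical distribution function of the first $n$. Given upper semicontinuous real functions $b_n$ on $[0,1]$, define

$$Q(F)=P[F_n(w)>b_n(F(w))\text{ for some }n\ge1\text{ and }w\in R^\beta].$$

A single sample size is obtained by setting all the other $b_n$ equal to 1.

Let $F^-$ be the distribution of $(U,1-U)$, with $U$ uniform on $[0,1]$. Let $F^*$ be uniform on the union of the $\beta$ segments joining the origin to the unit coordinate vectors.

THEOREM 5. (i) *If $\beta=2$, then $Q(F)\le Q(F^-)$ for every $F$.*

(ii) *Let $F$ and $F'$ be the distributions of $(U,V)$ and $(U,V')$, where $U,V,V'$ each have a continuous distribution function. If $V=g(U,V')$ with $g$ nondecreasing in each argument, then $Q(F)\le Q(F')$.*

(iii) *Let $\beta\ge2$, and suppose that $b_n(u)\ge1$ for all $n$ and all $u\le1-1/\beta$. Then $Q(F)\le Q(F^*)$ for every $F$.*

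*The same statements hold for crossings $F_n(w)<b_n(F(w))$ of lower semicontinuous boundaries, with the condition $b_n(u)\le0$ in* (iii).

PROOF. Each $b_n$ is a decreasing limit of continuous functions. By monotone convergence, we may assume that the $b_n$ are continuous and that only $n\le J$ is considered. Then $Q(F)=P[T(F)>0]$, where

$$T(F)=\max_{n\le J}\sup_w\{F_n(w)-b_n(F(w))\}.$$

Take as design a sample $z_1,\dots,z_L$ from $F$, with empirical distribution function $G_L$. Independently, draw independent uniform indices $I_1,\dots,I_J$ from $\{1,\dots,L\}$. The errors $X_{kj}=1[I_j=k]$ satisfy (E). Put

$$T_L=\max_{n\le J}\sup_w\Big\{\frac1n\sum_{j\le n}1[z_{I_j}\ll w]-b_n(G_L(w))\Big\}.$$

If $W$ has vertex $w$, then $1[z_{I_j}\ll w]$ is the $j$th coordinate of $S_L(W)$, and $G_L(w)=\nu_L(W)/L$. Given the design, $\{T_L>x\}$ is therefore a crossing event in the sense of Section 2.

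As $L\to\infty$, the Glivenko–Cantelli theorem shows that $b_n(G_L)\to b_n(F)$ uniformly. The indices $I_j$ are distinct with probability tending to one. Given that they are distinct, the $z_{I_j}$ form a sample from $F$. Hence $T_L$ converges in law to $T(F)$.

For (i), a sample from $F^-$ is almost surely an antichain. Apply Theorem 1(ii) and let $L\to\infty$.

For (ii), build both designs from the same $L$ copies of $(U,V,V')$. They almost surely satisfy the hypothesis of Theorem 1(i), and we again let $L\to\infty$.

For (iii), take $L=\beta K$. Represent $F^*$ by the axial design with $K$ independent uniform points on each segment. The same convergence holds for this design. Indeed, its empirical distribution function tends uniformly to $F^*$. Moreover, replacing any repeated draw by a fresh point on the same segment turns the $z_{I_j}$ into a sample from $F^*$.

For $x\ge0$, an orthant with fewer than $L-K$ design points cannot produce $T_L>x$. Theorem 2 thus gives $P[T(F)>x]\le P[T(F^*)>x]$ at every positive continuity point of both laws. Let $x$ decrease to zero through such points.

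For lower boundaries, use the errors $-X_{kj}$. $\square$

Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Under $F^-$, orthants correspond to intervals of values of $U$. So part (i) gives, for every $n$ and $x\ge0$,

$$\max_FP[D_n^+>x]=P\Big[\max_{1\le i\le j\le n}\Big\{\frac{j-i+1}n-\big(U_{(j)}-U_{(i)}\big)\Big\}>x\Big],$$

$$\max_FP[D_n^->x]=P\Big[\max_{0\le i<j\le n+1}\Big\{U_{(j)}-U_{(i)}-\frac{j-i-1}n\Big\}>x\Big].$$

The maxima on the left are over all bivariate distributions. The quantiles of the univariate statistics on the right are therefore the smallest critical values valid for every bivariate $F$.

Part (ii), with $V=V'+aU$ and $a>0$, shows that $D_n^+$ and $D_n^-$ decrease stochastically as the correlation of a bivariate normal distribution increases. Taking $g$ to be a conditional qua&#x200B;ntile function gives a second consequence. If the marginals are continuous and $V$ is stochastically increasing in $U$, then critical values computed under independence are conservative.

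Part (iii) applies to tolerance regions chosen after seeing the data. Suppose that $F$ has continuous marginals, $0<p<1/\beta$ and $k<n$. The probability that *some* orthant omits at most $k$ of the $n$ observations, but more than $p$ of the population, is at most the corresponding probability under $F^*$. To see this, enlarge the orthant, if necessary, until its probability lies in $(1-1/\beta,\,1-p)$. Then take $b_n=1-(k+1)/n$ on this interval and $b_n=1$ elsewhere.

Theorem 4 concerns finite designs. It does not decide whether a least favorable *distribution function* exists for $\beta\ge3$ without the restriction in (iii), and that question is left open.

**4. Integral regression functions.** Let $t_1,t_2,\dots$ be fixed points of $R^\beta$. Observe $Y_k=\mu(t_k)+X_k$, where the errors are real, independent and identically distributed. Brunk's estimator and its noiseless counterpart are

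$$M_n(w)=\frac1n\sum_{k\le n:\,t_k\ll w}Y_k,\qquad \bar M_n(w)=\frac1n\sum_{k\le n:\,t_k\ll w}\mu(t_k).$$

The difference between $\bar M_n$ and the integral regression function is not random, and it is treated in Theorem 3 of Wright (1981). The one-sided random error is $\Delta_n=\sup_w\{M_n(w)-\bar M_n(w)\}$. Define the cumulative sum process by $C_0=0$ and $C_k=\max(C_{k-1}+X_k,0)$.

THEOREM 6. *The following hold for every sequence of observation points.*

(i) *If $\beta=1$, then for any constants $c_n$,*

$$P[n\Delta_n>c_n\text{ for some }n\ge1]\le P[C_n>c_n\text{ for some }n\ge1],$$

*with equality when $t_1>t_2>\cdots$.*

(ii) *If $\beta=2$, then $P[n\Delta_n>x]\le P[\max_{k\le n}C_k>x]$ for all $n$ and $x$, with equality for an antichain.*

(iii) *For every $\beta$, if the errors have mean zero and variance $\sigma^2<\infty$, then $E\Delta_n\le\sigma(2\beta/n)^{1/2}$.*

PROOF. Since $n\Delta_n=S_n(\mathscr W)$ and $C_r=\max_{0\le i\le r}(X_{i+1}+\dots+X_r)$, part (ii) follows from Theorem 1 and part (iii) from the corollary.

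For (i), we borrow from Wright (1981) the device of treating time as an additional coordinate. Apply (1) to the planar design $(k,t_k)$, $k\le n_0$. Take $\Gamma(r,m)=(c_r,\infty)$ for $r\ge1$, and let $\Gamma(0,m)$ be empty. This design is an antichain when the $t_k$ decrease strictly. Now let $n_0\to\infty$. $\square$

## REFERENCES

[1] ADLER, R. J. and BROWN, L. D. (1986). Tail behaviour for suprema of empirical processes. *Ann. Probab.* **14** 1–30.

[2] BAI, L. and KALAJ, D. (2018). Approximation of Kolmogorov–Smirnov test statistics. arXiv:1802.08883.

[3] BRUNK, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference* 177–195. Cambridge Univ. Press.

[4] ERDŐS, P., KO, C. and RADO, R. (1961). Intersection theorems for systems of finite sets. *Quart. J. Math. Oxford* **12** 313–320.

[5] GRÜNBAUM, B. and MOTZKIN, T. S. (1963). The number of hexagons and the simplicity of geodesics on certain polyhedra. *Canad. J. Math.* **15** 744–751.

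[6] HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

[7] KIEFER, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **11** 649–660.

[8] KINGMAN, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

[9] KLEITMAN, D. J. (1966). Families of non-disjoint subsets. *J. Combin. Theory* **1** 153–155.

[10] MAKOWSKI, G. G. (1973). Laws of the iterated logarithm for permuted random variables and regression applications. *Ann. Statist.* **1** 872–887.

[11] SCHNYDER, W. (1989). Planar graphs and poset dimension. *Order* **5** 323–343.

[12] SMYTHE, R. T. (1980). Maxima of partial sums and a monotone regression estimator. *Ann. Probab.* **8** 630–635.

[13] TALAGRAND, M. (1994a). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

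[14] TALAGRAND, M. (1994b). The small ball problem for the Brownian sheet. *Ann. Probab.* **22** 1331–1354.

[15] WRIGHT, F. T. (1981). Sums of random variables indexed by a partially ordered set and the estimation of integral regression functions. *Ann. Statist.* **9** 449–452.

[16] YANAGIMOTO, T. and OKAMOTO, M. (1969). Partial orderings of permutations and monotonicity of a rank correlation statistic. *Ann. Inst. Statist. Math.* **21** 489–506.
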